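\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage[round]{natbib}
\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bx}{\bm x}
\newcommand{\one}{\bm 1}
\newcommand{\ce}{\hat\theta_{\rm ce}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Minimax calibration estimation with extreme design weights using contrast entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme design weights are a persistent problem in survey estimation. Calibration theory usually excludes them by assumption, and practitioners trim them at a chosen threshold. We show that calibration with the contrast entropy of Kwon, Kim and Qiu needs neither the assumption nor the threshold. Suppose that the outcome is bounded, the population size is a control total, and the design is Poisson or negatively dependent and is not essentially a census. The inclusion probabilities may be arbitrarily small. If the auxiliary variables are categorical, or have bounded leverage among the units with the largest weights, the contrast-entropy estimator is minimax among all estimators, in finite samples, up to a factor determined by the cell structure or the leverage bound alone. This holds for the mean squared error and, simultaneously, at every confidence level from $3/4$ to $1-e^{-m}$, where $m$ is the expected number of nonsampled units. The choice of entropy is essential. With the population size as the only control, the Deville--S\"arndal estimator, exponential tilting and the Hellinger entropy can all lose a power of the population size in mean squared error. In that setting we find the rates of the power entropies under polynomial weight tails, and show that empirical likelihood is the boundary case for minimaxity.
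\end{abstract}

\noindent{\it Keywords:} Empirical likelihood, generalized entropy, minimax risk, negative dependence, weight trimming.

\section{Introduction}

A probability sample supports unbiased estimation of a population total through the Horvitz--Thompson (HT) estimator, which weights each unit by the inverse of its inclusion probability. When some of these probabilities are very small, one unit can dominate the estimate, as in the example of \citet{basu}. No unbiased method avoids this problem. For outcomes in $[0,1]$, \citet{aronow} show that the worst-case variance of any unbiased estimator is at least $\sum_i(d_i-1)/4$, where the $d_i$ are the design weights of the population units.

Survey weights are therefore usually modified in two ways. Large weights are trimmed or smoothed \citep{potter,beaumont,chen}, and the weights are calibrated to known totals \citep{ds}. Trimming requires a threshold. Calibration requires a distance function, but under the classical conditions all the usual distances give asymptotically equivalent estimators.

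\citet{kkq} showed that the choice does matter in a framework based on generalized entropy. They found an entropy, the contrast entropy, that minimizes the asymptotic variance under Poisson sampling among entropy calibration estimators with the same constraints. Their theory assumes that all design weights have the same order, although their simulation features extremely large weights. It leaves open how the estimator behaves when the weights are extreme, and how it compares with estimators outside the calibration class.

In this paper we answer both questions for bounded outcomes under negatively dependent designs. Suppose that the calibration includes an intercept, and that the auxiliary variables are categorical or satisfy a leverage condition. We prove that the contrast-entropy estimator attains the minimax error over all estimators, up to a constant that depends only on the cell structure or the leverage bound. The result is nonasymptotic, holds over a wide range of confidence levels at once, and restricts the inclusion probabilities only by excluding a near-census. We also show that other standard entropies can have a slower rate of convergence in mean squared error. Thus the advantage of the contrast entropy, a constant factor under bounded weights, can be a power of the population size.

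Several related ideas have appeared in other settings. For off-policy evaluation in bandits, \citet{mzjw} determine the minimax mean squared error up to constants, and attain it with an estimator tuned by a convex program that involves the whole sampling distribution. Our benchmark for the mean squared error is a finite population analogue of theirs. Smoothly trimmed inverse probability weights and their concentration were studied by \citet{neu} and \citet{metelli}; the weights in \eqref{w} below are the harmonic weights of the latter paper. These methods have a tuning constant, whose best value depends on the weight distribution and on the confidence level. \citet{mawang} give asymptotic theory for trimming under heavy tails. Empirical likelihood weights were proposed as a remedy for small probabilities by \citet{klm} and \citet{liufan}, and \citet{tan} gives related design-efficient calibration weights. To our knowledge, no calibration estimator has been shown to be minimax without conditions on the size of the weights.

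The key step is an invariance property. Once the population size is a control total, contrast-entropy calibration gives the same result whether it starts from the design weights or from their trimmed version, at any trimming level. The analysis may therefore use the best level, which the estimator never has to select.

Section~\ref{setup} formulates the problem, and Section~\ref{method} presents the estimator and the invariance property. Section~\ref{prop} gives the upper and lower bounds. Section~\ref{opt} compares entropies, and Section~\ref{conc} concludes. The proofs are in the supplementary material (SM) that follows the main text.

\section{Basic setup}\label{setup}

Let $A$ be a probability sample of size $n$, possibly random, from $U=\{1,\ldots,N\}$. Let $\delta_i$ be the sampling indicator of unit $i$, with $\pi_i=\E(\delta_i)\in(0,1)$, and write
\[
d_i=\pi_i^{-1},\qquad q_i=1-\pi_i,\qquad m=\sum_{i\in U}q_i=\E(N-n).
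\]
The target is $\theta=\sum_{i\in U}y_i$, where $y=(y_i)_{i\in U}\in[0,1]^N$ is fixed. The total of an auxiliary vector $\bx_i\in\mathbb R^p$ is known. Throughout, the first component of $\bx_i$ equals one, and $\one$ denotes the vector of $N$ ones.

We assess an estimator $\tilde\theta$ by its worst-case mean squared error and its worst-case error at confidence level $1-\alpha$:
\[
\mathcal R(\tilde\theta)=\sup_{y\in[0,1]^N}\E(\tilde\theta-\theta)^2,\qquad
r_\alpha(\tilde\theta)=\inf\Big\{r\ge0:\sup_{y\in[0,1]^N}\P(|\tilde\theta-\theta|>r)\le\alpha\Big\}.
\]
Competing estimators may be biased or nonlinear, and may use the labels, the entire design and every $\bx_i$.

Both criteria will be described by one function of the inclusion probabilities. For $s,t>0$, define
\begin{equation}\label{rho}
b_i(s)=q_i\min(1,sd_i),\qquad B(s)=\sum_{i\in U}b_i(s),\qquad
\rho(t)=\min_{0<\eps\le1}\{B(\eps)+t/\eps\}.
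\end{equation}
Here $1/\eps$ plays the role of a trimming threshold and $B(\eps)$ bounds the resulting bias. The function $B$ is concave and nondecreasing, with $B(0)=0$ and $B(1)=m$. The function $\rho$ is nondecreasing, with $\rho(t)\ge t$ and $\rho(kt)\le k\rho(t)$ for $k\ge1$.

If $V=\sum_{i\in U}(d_i-1)$, then $B(\eps)\le\eps V$, so $\rho(t)\le2(tV)^{1/2}$ for $t\le V$. With extreme weights, $\rho(t)$ can be much smaller than this. For example, if
\begin{equation}\label{poly}
\pi_i=\tfrac12(i/N)^{1/\gamma},\qquad 0<\gamma<1,
\end{equation}
then $V\asymp N^{1/\gamma}$ while $\rho(1)^2\asymp N^{2/(1+\gamma)}$. The symbol $\asymp$ denotes equality up to factors that do not depend on $N$.

\section{Methodology}\label{method}

For a strictly convex function $G$ with derivative $g$, \citet[Section 6]{kkq} consider the weights that minimize
\begin{equation}\label{prob}
\sum_{i\in A}\{G(\omega_i)-G(d_i)-g(d_i)(\omega_i-d_i)\}
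\quad\text{subject to}\quad
\sum_{i\in A}\omega_i\bx_i=\sum_{i\in U}\bx_i .
\end{equation}
Weights that satisfy the constraint solve \eqref{prob} if and only if $g(\omega_i)-g(d_i)$ is a linear function of $\bx_i$, and the solution is unique when it exists. If $g(d_i)$ is a component of $\bx_i$, the constraint includes their debiasing constraint and \eqref{prob} gives their main estimator.

The contrast entropy is
\[
G(\omega)=(\omega-1)\log(\omega-1)-\omega\log\omega,\qquad g(\omega)=\log(1-1/\omega),\qquad\omega>1 .
\]
We write $\ce=\sum_{i\in A}\hat\omega_iy_i$ for the resulting estimator. A finite-sample analysis must cover every sample, so we adopt the following convention. If \eqref{prob} has no solution, only the constraint $\sum_{i\in A}\omega_i=N$ is retained. That problem has a solution unless $A=\emptyset$ or $A=U$, where we set $\ce=N/2$ and $\ce=\theta$, respectively.

For $0<\eps\le1$ and $v\in\mathbb R^N$, define the trimmed weights and their estimation error by
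\begin{equation}\label{w}
w_i=\frac1{\pi_i+\eps q_i},\qquad T_\eps(v)=\sum_{i\in A}w_iv_i-\sum_{i\in U}v_i .
\end{equation}
The weight $w_i$ lies between $\frac12\min(d_i,1/\eps)$ and $\min(d_i,1/\eps)$. For $\eps<1$,
\begin{equation}\label{shift}
g(w_i)=g(d_i)+\log(1-\eps).
\end{equation}
On the scale of the contrast entropy, trimming is thus a constant shift, which the intercept absorbs.

\begin{proposition}[Invariance to trimming]\label{inv}
For $0<\eps<1$, replacing $d_i$ by $w_i$ in \eqref{prob} leaves the contrast-entropy weights unchanged. If $\bx_i=1$, then for every sample, every $y\in[0,1]^N$ and every $0<\eps\le1$,
\begin{equation}\label{sand}
|\ce-\theta|\le\max\{|T_\eps(y)|,\,|T_\eps(\one-y)|\}.
\end{equation}
\end{proposition}

Every entropy is invariant under shifts of $g(d_i)$, but the shifts act differently on the weights. For exponential tilting, $g(\omega)=\log\omega$, a shift rescales all the weights by one factor and trims nothing.

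\section{Statistical properties}\label{prop}

We use one condition on the design and one of two alternative conditions on the auxiliary variables.

\begin{enumerate}[label={[A\arabic*]}]
\item\label{a1} For every $S\subseteq U$, $\P(S\subseteq A)\le\prod_{i\in S}\pi_i$ and $\P(S\cap A=\emptyset)\le\prod_{i\in S}q_i$.

\item\label{a2} The vectors $\bx_i$ take $H$ distinct values $\bm\xi_1,\ldots,\bm\xi_H$. A \emph{circuit} is a nonzero vector $c\in\mathbb R^H$ with $\sum_hc_h\bm\xi_h=\bm0$ whose support is minimal. Let
\[
\kappa=\max_{\text{circuits }c}\ \frac{\sum_h|c_h|}{\min\{|c_h|:c_h\ne0\}},
\]
with $\kappa=0$ if there is no circuit.

\item\label{a3} Label the units so that $d_1\ge\cdots\ge d_N$, and let $Q_k=\sum_{j\le k}q_j$. There is $L\ge1$ such that, for every $k$ with $Q_k\ge\rho(1)$ and every $\bm\lambda\in\mathbb R^p$,
\[
\max_{i\le k}(\bx_i^\T\bm\lambda)^2\le\frac L{Q_k}\sum_{j\le k}q_j(\bx_j^\T\bm\lambda)^2 .
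\]
\end{enumerate}

Condition \ref{a1} holds with equality under Poisson sampling. It follows from negative association, and so holds for simple random, rejective and Sampford sampling and their stratified versions \citep{jp,bj}.

Condition \ref{a2} covers calibration on the margins of a table. For post-stratification, $\kappa=0$. For the two margins of an $I\times J$ table, the circuits are alternating cycles, so $\kappa\le2\min(I,J)$ and $H\le IJ$. Neither constant involves the cell sizes or the design.

Condition \ref{a3} covers continuous variables. It says that none of the $k$ units with the largest weights is an outlier among those $k$ units. It is a leverage condition, so it allows $\bx_i$ to concentrate as the weights grow. For example, under \eqref{poly} the first $k\ge2$ values of $\log(1-\pi_i)$ have range and standard deviation both of order $\pi_k$. Hence $\bx_i=(1,g(d_i))^\T$, which includes the debiasing constraint, satisfies \ref{a3} with $L$ depending only on $\gamma$.

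\begin{theorem}[Finite-sample error]\label{upper}
Suppose that \ref{a1} holds, $y\in[0,1]^N$ and $t\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\bx_i=1$, then $\P\{|\ce-\theta|>2\rho(t)\}\le4e^{-t}$.
\item Under \ref{a2}, $\P\{|\ce-\theta|>(6+4\kappa)\rho(t+H)\}\le2e^{-t}$.
\item Under \ref{a3}, $\P\{|\ce-\theta|>C_0L^3\rho(t)\}\le3e^{-t}$, where $C_0$ is an absolute constant. If also $m\ge C_0L^3\rho(t)$, then \eqref{prob} has a solution with probability at least $1-e^{-t}$.
\end{enumerate}
\end{theorem}

The next result shows that no estimator can improve on the order $\rho(t)$.

\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c,m_0>0$ such that the following holds. If \ref{a1} holds and $m\ge m_0$, then every estimator $\tilde\theta$ satisfies
\[
r_\alpha(\tilde\theta)\ge c\,\rho\{\log(1/\alpha)\}\quad(e^{-m}\le\alpha\le1/4),
\qquad
\mathcal R(\tilde\theta)\ge c^2\rho(1)^2/4 .
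\]
\end{theorem}

Together the two theorems give our main conclusion.

\begin{corollary}[Minimaxity]\label{main}
Suppose that \ref{a1} holds, $m\ge m_0$, and either \ref{a2} or \ref{a3} holds. There is a constant $C$, depending only on $(H,\kappa)$ or only on $L$, respectively, such that
\[
\mathcal R(\ce)\le C\inf_{\tilde\theta}\mathcal R(\tilde\theta)
\qquad\text{and}\qquad
r_\alpha(\ce)\le C\inf_{\tilde\theta}r_\alpha(\tilde\theta)\quad\text{for all }e^{-m}\le\alpha\le1/4 .
\]
\end{corollary}

The comparison is made design by design. The competitor may know all the inclusion probabilities and may change with $\alpha$, whereas $\ce$ uses only the sample and the control totals. For comparison, no single estimator of a mean with unknown finite variance is sub-Gaussian over a wide range of confidence levels \citep{dllo}.

\begin{remark}
When \eqref{prob} has a solution, subtracting $\bx_i^\T\bm\beta$ from $y_i$ does not change the error. On such samples, Theorem~\ref{upper} therefore applies to any real outcome, with each error bound multiplied by the smallest range of the residuals $y_i-\bx_i^\T\bm\beta$ over $\bm\beta$.
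\end{remark}

\begin{remark}
Some restriction on the auxiliary variables is needed for any calibrated weighting. Take Poisson sampling with $\pi_i=1/2$ and $\bx_i=(1,z_i)^\T$. Let $z_1=N/8$, let the other $z_i$ be split evenly between $0$ and $1$, and put $y_i=\min(z_i,1)$. When unit 1 is not sampled, all calibrated weights give the error $N/8-1$, although $\rho(1)\le2N^{1/2}$.
\end{remark}

\section{Optimal entropy under extreme weights}\label{opt}

We now ask which other entropies are minimax. The differences already appear when $\bx_i=1$. Consider the power entropies of order $a\ge0$, with $g(\omega)=-\omega^{-a}/a$ for $a>0$ and $g(\omega)=\log\omega$ for $a=0$. The orders $0$, $1/2$, $1$ and $2$ are the exponential tilting, Hellinger, empirical likelihood and inverse entropies of \citet{kkq}.

For $a>0$, the solution of \eqref{prob} is $\hat\omega_i=(\pi_i^a+\hat\lambda)^{-1/a}$, where $\hat\lambda$ makes the weights sum to $N$. For $a=0$, it is the H\'ajek weight $Nd_i/\sum_{j\in A}d_j$. The H\'ajek weights also result from every distance of the form $\sum_{i\in A}d_iG(\omega_i/d_i)$ in \citet{ds}, whenever that problem has a solution. Let $\hat\theta_a$ denote the estimator of order $a$, with the value $N/2$ on the empty sample.

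\begin{theorem}[Rates of the power entropies]\label{power}
Let $\bx_i=1$.
\begin{enumerate}[label=(\roman*)]
\item If $a\ge1$, \ref{a1} holds and all $\pi_i\le1/2$, then $\P\{|\hat\theta_a-\theta|>3\rho(t)\}\le4e^{-t}$ for all $y\in[0,1]^N$ and $t\ge1$.
\item Under Poisson sampling with the probabilities \eqref{poly}, for fixed $a\ge0$ with $a\ne\gamma$,
\[
\mathcal R(\hat\theta_a)\asymp N^{1+(1-\gamma)/\{1+\min(a,\gamma)\}}\qquad(N\to\infty).
\]
\end{enumerate}
Consequently, $\mathcal R(\hat\theta_a)/\inf_{\tilde\theta}\mathcal R(\tilde\theta)$ is bounded over all Poisson designs with $\max_i\pi_i\le1/2$ and $m\ge m_0$ if and only if $a\ge1$.
\end{theorem}

For instance, if $\pi_i=(i/N)^2/2$, the worst-case mean squared error has order $N^2$ for the best unbiased estimator, $N^{3/2}$ for the H\'ajek estimator and $N^{4/3}$ for the contrast entropy. The proof shows that the loss for $a<\gamma$ comes from infrequent samples containing a very large weight that calibration does not reduce enough. Table~\ref{tab} lists the rates.

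\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline\hline
Method & Order $a$ & Worst-case mean squared error\\ \hline
Best unbiased estimator & & $N^{1/\gamma}$\\
Deville--S\"arndal, exponential tilting & $0$ & $N^{2-\gamma}$\\
Hellinger & $1/2$ & $N^{(5-2\gamma)/3}$\\
Empirical likelihood, inverse & $1$, $2$ & $N^{2/(1+\gamma)}$\\
Contrast entropy & & $N^{2/(1+\gamma)}$\\
Minimax over all estimators & & $N^{2/(1+\gamma)}$\\
\hline\hline
\end{tabular}
\caption{Rates under Poisson sampling with \eqref{poly}, $1/2<\gamma<1$ and $\bx_i=1$. The first row follows from \citet{aronow}.}\label{tab}
\end{table}

For large weights the contrast entropy has $g(\omega)\sim-1/\omega$, so it lies at the boundary $a=1$. The entropy that \citet{kkq} selected by minimizing the asymptotic variance under bounded weights therefore also has the smallest order that protects against arbitrarily large weights.

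\section{Concluding remarks}\label{conc}

Under the conditions of Corollary~\ref{main}, a separate trimming step can improve the worst-case error of contrast-entropy calibration by at most a constant factor. The same weights serve every bounded outcome and every confidence level in the stated range, and they retain their known asymptotic efficiency under Poisson sampling with bounded weights.

Our results identify the order of the optimal error, and the constants are not sharp. The constant $C_0$ given by our proof is very large, so Theorem~\ref{upper}(iii) should be read as a statement about rates. We have not treated positively dependent designs such as cluster sampling, or classes of outcomes restricted only by moments.

\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Preliminaries}

Since $\max(\pi_i,\eps)\le\pi_i+\eps q_i\le2\max(\pi_i,\eps)$, the weights in \eqref{w} satisfy
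\begin{equation}\label{facts}
\pi_iw_i\le1,\quad \eps w_i\le1,\quad w_i-1=(1-\eps)q_iw_i,\quad
\tfrac12b_i(\eps)\le1-\pi_iw_i=\eps q_iw_i\le b_i(\eps).
\end{equation}
We use the following standard Chernoff bound.

\begin{lemma}\label{conc-lem}
Assume \ref{a1}. If $h,s>0$ and $0\le a_i\le1/h$ for all $i$, then
\begin{equation}\label{chern}
\P\Big\{\Big|\sum_{i\in U}(\delta_i-\pi_i)a_i\Big|>h\sum_{i\in U}\pi_iq_ia_i^2+\frac sh\Big\}\le2e^{-s}.
\end{equation}
In particular, for $v\in[0,1]^N$ and $0<\eps\le1$,
\begin{equation}\label{Tb}
\P\{|T_\eps(v)|>2B(\eps)+s/\eps\}\le2e^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
Write $e^{ha_i\delta_i}=1+(e^{ha_i}-1)\delta_i$ and $e^{-ha_i\delta_i}=e^{-ha_i}\{1+(e^{ha_i}-1)(1-\delta_i)\}$. Expanding the products and applying \ref{a1} shows that $\E\exp\{\pm h\sum_i(\delta_i-\pi_i)a_i\}$ is at most its value under independence. That value is at most $\exp(h^2\sum_i\pi_iq_ia_i^2)$, because $e^x\le1+x+x^2$ for $|x|\le1$. Markov's inequality gives \eqref{chern}.

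For \eqref{Tb}, take $h=\eps$ and $a_i=w_iv_i$. By \eqref{facts}, both $\eps\sum_i\pi_iq_ia_i^2$ and $|\E T_\eps(v)|$ are at most $B(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inv}]
By \eqref{shift}, the two objective functions differ by a constant plus a multiple of $\sum_{i\in A}\omega_i$, which equals $N$ on the constraint set. This proves the first claim.

Let $\bx_i=1$, $\eps<1$ and $0<n<N$. Then $g(\hat\omega_i)-g(w_i)$ is constant on $A$. The differences $\hat\omega_i-w_i$ therefore have a common sign, and their sum is $-T_\eps(\one)$. Hence
\begin{equation}\label{dec}
\ce-\theta=T_\eps(y)+\sum_{i\in A}(\hat\omega_i-w_i)y_i
\end{equation}
lies between $T_\eps(y)$ and $T_\eps(y)-T_\eps(\one)=-T_\eps(\one-y)$.

If $A=U$, the error is zero. If $A=\emptyset$, it is at most $N/2$, while $T_\eps(y)+T_\eps(\one-y)=-N$. The case $\eps=1$ follows by continuity.
\end{proof}

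\section{Proof of Theorem \ref{upper}(i) and (ii)}

Part (i) follows from \eqref{sand} and \eqref{Tb}, with $s=t$ and with $\eps$ attaining $\rho(t)$.

For part (ii), we use a circuit argument of the kind used for proximity bounds in separable convex optimization \citep{hs}. It rests on the following fact \citep{rock}. Every vector $\Delta$ in a linear subspace of $\mathbb R^H$ is a finite sum of nonzero vectors of minimal support in that subspace, whose nonzero entries have the same signs as the corresponding entries of $\Delta$.

Suppose that \eqref{prob} has a solution, and let $\eps<1$. Let $U_h=\{i:\bx_i=\bm\xi_h\}$, with indicator vector $\one_{U_h}$, and put
\[
\Delta_h=\sum_{i\in A\cap U_h}\hat\omega_i-|U_h|,\qquad \tau_h=T_\eps(\one_{U_h}).
\]
The calibration constraint says that $\sum_h\Delta_h\bm\xi_h=\bm0$. By \eqref{shift}, there is a vector $\bm\lambda$ with $g(\hat\omega_i)-g(w_i)=\bm\lambda^\T\bm\xi_h$ for $i\in A\cap U_h$. Thus the differences $\hat\omega_i-w_i$ have a common sign within each cell. Their sum is $\Delta_h-\tau_h$, and if it is nonzero, it has the sign of $\bm\lambda^\T\bm\xi_h$.

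Write $\Delta=\sum_jc^{(j)}$ as a sum of circuits that agree with $\Delta$ in sign, and let $F=\{h:|\Delta_h|\le|\tau_h|\}$. The support of each $c^{(j)}$ meets $F$. Otherwise $\Delta_h-\tau_h$ would be nonzero, with the sign of $c_h^{(j)}$, throughout that support. This would give $\sum_hc^{(j)}_h\bm\lambda^\T\bm\xi_h>0$, which is impossible for a circuit. It follows that
\[
\sum_h|\Delta_h|=\sum_j\sum_h|c_h^{(j)}|\le\kappa\sum_j\sum_{h\in F}|c_h^{(j)}|=\kappa\sum_{h\in F}|\Delta_h|\le\kappa\sum_h|\tau_h| .
\]
Since $\sum_{i\in A}|\hat\omega_i-w_i|=\sum_h|\Delta_h-\tau_h|$, the identity \eqref{dec} gives
\begin{equation}\label{cat}
|\ce-\theta|\le|T_\eps(y)|+(1+\kappa)\sum_h|\tau_h| .
\end{equation}
This extends to $\eps=1$ by continuity. By \eqref{sand}, it also holds when \eqref{prob} has no solution.

Separating the positive and negative $\tau_h$ shows that $\sum_h|\tau_h|\le2\max_S|T_\eps(\one_S)|$, where $S$ ranges over the $2^H-1$ nonempty unions of cells. Apply \eqref{Tb} to these vectors and to $y$, with $s=t+H$ and with $\eps$ attaining $\rho(t+H)$. Outside an event of probability at most $2^{H+1}e^{-t-H}\le2e^{-t}$, the right side of \eqref{cat} is at most $2(3+2\kappa)\rho(t+H)$. \qed

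\section{Proof of Theorem \ref{upper}(iii)}

Write $\rho=\rho(t)$ and let $\eps$ attain the minimum in \eqref{rho}. Then $B(\eps)\le\rho$, $t\le\eps\rho$ and $\rho\ge1$. Put $\zeta=10^{-3}$ and $K=2\cdot10^8L^3$. We prove the result with $C_0L^3=7K$.

We always have $|\ce-\theta|\le N-n$. This is clear for $A=\emptyset$ and $A=U$. Otherwise, both $\sum_{i\in A}(\hat\omega_i-1)y_i$ and $\sum_{i\notin A}y_i$ lie in $[0,N-n]$. By \eqref{Tb} with $\eps=1$, we have $N-n\le2m+t$ with probability at least $1-2e^{-t}$. This settles the case $m<K\rho$.

Assume from now on that $m\ge K\rho$. Choose $\sigma\le1$ with $B(\sigma)=K\rho$. Concavity of $B$ gives $\sigma\ge K\eps$, and in particular $\eps\le1/2$.

Let $\mathcal V=\{(\bx_i^\T\bm\lambda)_{i\in U}:\bm\lambda\in\mathbb R^p\}$. Its dimension is at most $L$. Indeed, take a basis $e^{(1)},e^{(2)},\ldots$ of $\mathcal V$ that is orthonormal for the weights $q_i/m$. Condition \ref{a3} with $k=N$ gives $\sum_r(e_i^{(r)})^2\le L$ for every $i$, and the weighted average of the left side is the dimension.

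For $u\in\mathcal V$, define
\[
\phi_i(s)=\min(|s|,d_is^2),\qquad
\Phi(u)=\sum_{i\in U}q_i\phi_i(u_i),\qquad
J(u)=\sum_{i\in A}q_iw_i\min(|u_i|,w_iu_i^2).
\]
Let $R=\Phi(\sigma\one)=\sigma B(\sigma)=K\rho\sigma$, and let $\mathcal K=\{u\in\mathcal V:\Phi(u)\le R\}$, a compact set. We shall show that, with high probability, the dual of \eqref{prob} has a solution in $\mathcal K$.

\medskip\noindent\textbf{Step 1: consequences of the leverage condition.}
We claim that every $u\in\mathcal K$ satisfies
\begin{equation}\label{step1}
\sum_{i\in U}b_i(\eps)|u_i|\le\zeta R,\qquad \max_{i\in U}w_i|u_i|\le M:=8L^2\sigma/\eps .
\end{equation}

Let $s_k=\max_{i\le k}|u_i|$. We first show that, whenever $Q_l\ge\rho$,
\begin{equation}\label{lev}
\sum_{j\in U}q_j\phi_{\max(j,l)}(s_l)\le4L^2\Phi(u)\le4L^2R .
\end{equation}
We may assume $s_l>0$. For $k\ge l$, Condition \ref{a3} gives $\sum_{j\le k}q_ju_j^2\ge Q_ks_k^2/L$. The units $j\le k$ with $u_j^2\ge s_k^2/(2L)$ therefore have total $q$-weight at least $Q_k/(2L)$. They all belong to $S=\{j:u_j^2\ge s_l^2/(2L)\}$.

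The sequence $j\mapsto\phi_{\max(j,l)}(s_l)$ is nonincreasing and is constant for $j\le l$. It is thus a nonnegative combination of the indicators of $\{j\le k\}$, $k\ge l$. Hence the terms with $j\in S$ contribute at least the fraction $1/(2L)$ of the left side of \eqref{lev}. For $j\in S$, we have $\phi_j(u_j)\ge\phi_j(s_l)/(2L)\ge\phi_{\max(j,l)}(s_l)/(2L)$. This proves \eqref{lev}.

Now let $l$ be the first index with $Q_l\ge K^{1/2}\rho$, so that $Q_l\le K^{1/2}\rho+1\le K\rho/2$. Keeping only the terms $j>l$ in \eqref{lev} gives $s_l\{B(s_l)-Q_l\}\le4L^2R$. If $s_l\ge\sigma$, the expression in braces is at least $K\rho/2$. In all cases, therefore, $s_l\le8L^2\sigma$.

Call a unit \emph{large} if $|u_i|>8L^2\sigma$. A large unit has $i>l$. From $\rho\ge B(\eps)\ge Q_i\min(1,\eps d_i)$ we obtain $\eps d_i\le K^{-1/2}$. We also have $\eps\le|u_i|/K$. Together these give
\[
\eps d_i|u_i|\le K^{-1/2}\phi_i(u_i)\qquad\text{for large }i.
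\]
Summing separately over the large units and the others yields
\[
\sum_{i\in U}b_i(\eps)|u_i|\le K^{-1/2}R+8L^2\sigma\rho=(K^{-1/2}+8L^2/K)R\le\zeta R .
\]
For a large unit, \eqref{lev} with $i$ in place of $l$ gives $Q_i\phi_i(u_i)\le4L^2R$. Hence
\[
\eps w_i|u_i|\le\eps d_i|u_i|\le4L^2R/(K\rho)=4L^2\sigma .
\]
For the other units, $w_i\le1/\eps$ gives $w_i|u_i|\le M$. This proves \eqref{step1}. Note that $M\ge1$ and $tM\le8L^2R/K$.

\medskip\noindent\textbf{Step 2: concentration at a fixed point.}
Fix $u\in\mathcal K$. The contribution of unit $i$ to $\E J(u)$ is at most $q_i\phi_i(u_i)$. If $\pi_i\ge\eps$, then $w_i\ge d_i/2$ and the contribution is at least $q_i\phi_i(u_i)/4$. If $\pi_i<\eps$, then $q_i\phi_i(u_i)\le b_i(\eps)|u_i|$. By \eqref{step1},
\begin{equation}\label{EJ}
\{\Phi(u)-\zeta R\}/4\le\E J(u)\le R .
\end{equation}

Let $W(u)=\sum_{i\in U}(\delta_i-\pi_i)w_iu_i$. Consider the three choices
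\[
a_i=q_iw_i\min(|u_i|,w_iu_i^2),\qquad a_i=w_i\max(u_i,0),\qquad a_i=w_i\max(-u_i,0).
\]
Each has $0\le a_i\le M$ and $\sum_i\pi_iq_ia_i^2\le M\,\E J(u)\le MR$. For the last two choices, this uses $w_iu_i^2\le M\min(|u_i|,w_iu_i^2)$.

Apply \eqref{chern} with $h=\zeta/M$ and $s=17Lt$, noting that $s/h\le136L^3R/(K\zeta)\le\zeta R$. With probability at least $1-6e^{-17Lt}$,
\begin{equation}\label{pt}
|J(u)-\E J(u)|\le2\zeta R,\qquad |W(u)|\le4\zeta R .
\end{equation}

\medskip\noindent\textbf{Step 3: uniformity over $\mathcal K$.}
For $b>0$, the function $s\mapsto\min(s,bs^2)^{1/2}$ is increasing and concave on $[0,\infty)$ and vanishes at zero. By Minkowski's inequality, $\Phi^{1/2}$ and $J^{1/2}$ are subadditive. Also, $r^2\Phi(u)\le\Phi(ru)\le r\Phi(u)$ for $0<r\le1$, and the same holds for $J$.

Let $\eta=1/400$. Let $\mathcal N$ be a maximal subset of $\mathcal K$ with $\Phi(u-u')>\eta^2R$ for all distinct members $u,u'$. The sets $u+(\eta^2/4)\mathcal K$, $u\in\mathcal N$, are disjoint. They lie in $\{\Phi\le(1+\eta/2)^2R\}\subseteq(1+\eta/2)^2\mathcal K$. Comparing volumes in $\mathcal V$ gives $|\mathcal N|\le801^{2L}$.

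Since $6\cdot801^{2L}e^{-17Lt}\le e^{-t}$, the bounds \eqref{pt} hold throughout $\mathcal N$ with probability at least $1-e^{-t}$. We work on this event for the rest of the proof.

By maximality, every $u\in\mathcal K$ has a point $u_0\in\mathcal N$ with $\Phi(u-u_0)\le\eta^2R$. Then $u=u_0+\eta v$ with $v\in\mathcal K$. Consequently,
\[
\sup_{\mathcal K}|W|\le4\zeta R+\eta\sup_{\mathcal K}|W|,\qquad
\sup_{\mathcal K}J^{1/2}\le\{(1+2\zeta)R\}^{1/2}+\eta^{1/2}\sup_{\mathcal K}J^{1/2}.
\]
By \eqref{facts} and \eqref{step1}, $|T_\eps-W|\le\zeta R$ on $\mathcal K$. We conclude that
\begin{equation}\label{unif}
|T_\eps(u)|\le6\zeta R\quad\text{and}\quad J(u)\le2R\qquad\text{for all }u\in\mathcal K .
\end{equation}
If $\Phi(u)=R$, then $\Phi(u_0)\ge(1-\eta)^2R$, so \eqref{EJ} and \eqref{pt} give $J(u_0)\ge R/5$. Hence $J(u)^{1/2}\ge(R/5)^{1/2}-(2\eta R)^{1/2}$, and
\begin{equation}\label{bdry}
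J(u)\ge R/9\qquad\text{whenever }\Phi(u)=R .
\end{equation}

\medskip\noindent\textbf{Step 4: the calibration weights.}
For $i\in A$, define $\psi_i(s)$ by $g\{w_i-\psi_i(s)\}=g(w_i)-s$. With $z=1-e^{-s}$,
\[
\psi_i(s)=\frac{w_i(w_i-1)z}{1+(w_i-1)z}
\]
on the half-line where the denominator is positive. This function is increasing and has a simple pole at the left endpoint.

For $s\ge0$, the bounds $s/(1+s)\le z\le\min(1,s)$ give
\[
\frac{w_i(w_i-1)s}{1+w_is}\le\psi_i(s)\le(w_i-1)\min(1,w_is).
\]
For $s<0$, we have $\psi_i(s)\le w_i(w_i-1)s$. Since $q_iw_i/2\le w_i-1\le q_iw_i$, it follows that
\begin{equation}\label{psi}
s\psi_i(s)\ge\tfrac14q_iw_i\min(|s|,w_is^2),\qquad \max\{\psi_i(s),0\}\le q_iw_i\min(1,w_i|s|).
\end{equation}

Consider
\[
D(u)=\sum_{i\in A}\int_0^{u_i}\psi_i(s)\,ds-T_\eps(u),\qquad u\in\mathcal V,
\]
with the value $+\infty$ outside its natural domain. The poles make $D$ lower semicontinuous, and $D(0)=0$. It therefore attains a finite minimum over $\mathcal K$, at a point $\hat u$.

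If $\Phi(\hat u)=R$, then \eqref{unif}--\eqref{psi} give
\[
\frac d{dr}D(r\hat u)\Big|_{r=1}=\sum_{i\in A}\hat u_i\psi_i(\hat u_i)-T_\eps(\hat u)\ge\frac R{36}-6\zeta R>0,
\]
which contradicts minimality. Thus $\hat u$ is interior, and $\sum_{i\in A}\psi_i(\hat u_i)v_i=T_\eps(v)$ for all $v\in\mathcal V$.

This last equation says that the weights $\hat\omega_i=w_i-\psi_i(\hat u_i)$ satisfy the calibration constraint. By \eqref{shift}, $g(\hat\omega_i)-g(d_i)=\log(1-\eps)-\hat u_i$, which is linear in $\bx_i$. These weights therefore solve \eqref{prob}, proving the existence claim.

Finally, treat the cases $|\hat u_i|\le\sigma$ and $|\hat u_i|>\sigma$ separately in \eqref{psi}. Since $\sigma\one\in\mathcal K$, \eqref{unif} gives
\[
\sum_{i\in A}\max\{\psi_i(\hat u_i),0\}\le\frac{J(\sigma\one)+J(\hat u)}\sigma\le4K\rho,
\qquad
\Big|\sum_{i\in A}\psi_i(\hat u_i)\Big|=\frac{|T_\eps(\sigma\one)|}\sigma\le K\rho .
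\]
Hence $|\sum_{i\in A}\psi_i(\hat u_i)y_i|\le5K\rho$. By \eqref{Tb}, $|T_\eps(y)|\le2\rho$ outside a further event of probability at most $2e^{-t}$. The identity \eqref{dec} now gives $|\ce-\theta|\le7K\rho$. \qed

\section{Proofs of Theorem \ref{lower} and Corollary \ref{main}}

\begin{proof}[Proof of Theorem \ref{lower}]
Let ${\rm kl}(r,r')$ be the Kullback--Leibler divergence between Bernoulli distributions with means $r$ and $r'$. Put
\[
c_0=\inf_{0<\alpha\le1/4}\frac{{\rm kl}(3/8,\alpha)}{\log(1/\alpha)},\qquad m_0=\frac{4096}{c_0}.
\]
The ratio is continuous and positive, and tends to $3/8$ as $\alpha\to0$. Hence $0<c_0<1$.

Fix $t=\log(1/\alpha)\in[\log4,m]$. Choose $\eps\in(0,1]$ with $\eps B(\eps)=c_0t$, which is possible because $B(1)=m$. Since $B(\eps)\ge\eps m$, we have $B(\eps)^2\ge c_0tm\ge4096$. Set $a_i=\eps w_i/2\le1/2$ and $\mu=\sum_iq_ia_i$. By \eqref{facts},
\[
\mu\ge B(\eps)/4\ge16,\qquad \rho(t)\le(1+1/c_0)B(\eps)\le8\mu/c_0 .
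\]

For each sign, define two distributions of $(A,y)$. Under both, $A$ follows the design and the $y_i$ are independent Bernoulli variables given $A$.
\begin{itemize}
\item Under $P_\pm$, the mean of $y_i$ is $(1\pm q_ia_i)/2$, regardless of $A$.
\item Under $P^*_\pm$, the mean of $y_i$ is $1/2$ for $i\in A$ and $(1\pm a_i)/2$ for $i\notin A$.
\end{itemize}
Using ${\rm kl}(r,r')\le(r-r')^2/\{r'(1-r')\}$ with $r'\in[1/4,3/4]$, we obtain
\begin{equation}\label{KL}
{\rm KL}(P^*_\pm,P_\pm)\le\frac43\sum_{i\in U}(\pi_iq_i^2+q_i\pi_i^2)a_i^2
=\frac13\sum_{i\in U}\pi_iq_i\eps^2w_i^2\le\frac{\eps B(\eps)}3=\frac{c_0t}3 .
\end{equation}

Couple $P^*_+$ and $P^*_-$ so that they share $A$ and the sampled outcomes, and couple the nonsampled outcomes monotonically. The two totals then differ by $Z=\sum_i(1-\delta_i)Z_i$, where the $Z_i$ are independent Bernoulli variables with means $a_i$, independent of $A$.

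We have $\E Z=\mu$. By \ref{a1} the $\delta_i$ are nonpositively correlated, so ${\rm var}(Z)\le\mu$. Chebyshev's inequality gives $\P(Z\ge\mu/2)\ge3/4$. The estimator takes the same value in the two coupled experiments. Therefore the event $\mathcal E=\{|\tilde\theta-\theta|\ge\mu/4\}$ has $P^*_\pm(\mathcal E)\ge3/8$ for at least one sign.

If $P_\pm(\mathcal E)\le\alpha$ for that sign, the data processing inequality gives
\[
{\rm KL}(P^*_\pm,P_\pm)\ge{\rm kl}(3/8,\alpha)\ge c_0t,
\]
contrary to \eqref{KL}. Under $P_\pm$, the vector $y$ is independent of $A$. Hence some fixed $y\in\{0,1\}^N$ satisfies $\P(|\tilde\theta-\theta|\ge\mu/4)>\alpha$. This proves the first bound with $c=c_0/32$. Taking $\alpha=1/4$ proves the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{main}]
For $t\ge1$, we have $\rho(t+H)\le(1+H)\rho(t)$. Under either condition, Theorem~\ref{upper} thus gives $\P\{|\ce-\theta|>C_1\rho(t)\}\le4e^{-t}$ for all $t\ge1$, where $C_1$ depends only on $(H,\kappa)$ or on $L$.

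Taking $t=\log(4/\alpha)\le2\log(1/\alpha)$ gives $r_\alpha(\ce)\le2C_1\rho\{\log(1/\alpha)\}$. Using $\rho(t)\le t\rho(1)$ and integrating the tail gives
\[
\mathcal R(\ce)\le C_1^2\rho(1)^2\Big(1+\int_1^\infty8te^{-t}\,dt\Big)\le7C_1^2\rho(1)^2 .
\]
Theorem~\ref{lower} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{power}}

For $a>0$ and $\tau\ge1$, let
\[
w_i^\tau=(\pi_i^a+\tau^{-a})^{-1/a}\le\min(d_i,\tau),\qquad
T^\tau(v)=\sum_{i\in A}w_i^\tau v_i-\sum_{i\in U}v_i .
\]
For every $a\ge0$, let $T^\infty$ be the corresponding error with $w_i^\infty=d_i$. The differences $\hat\omega_i-w_i^\tau$ have a common sign on $A$. The proof of \eqref{sand} therefore gives
\begin{equation}\label{sand2}
|\hat\theta_a-\theta|\le\max\{|T^\tau(y)|,|T^\tau(\one-y)|\},
\end{equation}
for $1\le\tau\le\infty$ if $a>0$, and for $\tau=\infty$ if $a=0$.

\medskip\noindent\textbf{Part (i).}
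Let $\eps$ attain $\rho(t)$ and put $\tau=1/\eps$. Since $a\ge1$, we have $w_i^\tau\ge1/(\pi_i+\eps)$. Hence
\[
0\le1-\pi_iw_i^\tau\le\min(1,\eps d_i)\le2b_i(\eps),\qquad \eps\pi_iq_i(w_i^\tau)^2\le b_i(\eps).
\]
By \eqref{chern} with $h=\eps$, each $v\in[0,1]^N$ satisfies $|T^\tau(v)|\le3B(\eps)+t/\eps\le3\rho(t)$ with probability at least $1-2e^{-t}$. Now apply \eqref{sand2}.

\medskip\noindent\textbf{Part (ii): preliminary estimates.}
Constants below may depend on $a$ and $\gamma$. Under \eqref{poly}, $d_i>\tau$ if and only if $i<N(2/\tau)^\gamma$. Comparing sums with integrals gives, for fixed $b>0$ with $b\ne\gamma$ and uniformly in $1\le\tau\le N$,
\begin{equation}\label{sums}
\sum_{i\in U}\min\{1,(d_i/\tau)^b\}\asymp N\tau^{-\min(b,\gamma)}.
\end{equation}
The case $b=1$ yields $\rho(1)\asymp N^{1/(1+\gamma)}$ and $\sum_i\min(d_i,\tau)\asymp N\tau^{1-\gamma}$.

From now on, fix $\tau=N^{1/\{1+\min(a,\gamma)\}}$. The claimed rate is $N\tau^{1-\gamma}$, which is at most $\tau^2$. For $a>0$ and $v\in[0,1]^N$, the variance of $T^\tau(v)$ is $O(N\tau^{1-\gamma})$. Moreover, $1-\pi_iw_i^\tau\asymp\min\{1,(d_i/\tau)^a\}$, so \eqref{sums} gives
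\begin{equation}\label{bias}
\sum_{i\in U}(1-\pi_iw_i^\tau)\asymp\tau,\qquad \E\{T^\tau(v)^2\}=O(\tau^2).
\end{equation}

If $a>\gamma$, then $\tau^2=N\tau^{1-\gamma}\asymp\rho(1)^2$. The result follows from \eqref{sand2}, \eqref{bias} and Theorem~\ref{lower}. It remains to treat $a<\gamma$, where $N\tau^{-\gamma}=o(\tau)$.

\medskip\noindent\textbf{Upper bound for $a<\gamma$.}
Let $\mathcal F$ be the event that some unit with $d_i>\tau$ is sampled. Outside $\mathcal F$,
\[
T^\infty(v)=\sum_{i:d_i\le\tau}(\delta_id_i-1)v_i-\sum_{i:d_i>\tau}v_i .
\]
The right side has second moment $O(N\tau^{1-\gamma}+N^2\tau^{-2\gamma})=O(N\tau^{1-\gamma})$. By \eqref{sand2}, this bounds the contribution of $\mathcal F^c$ to the risk.

Next, $\E\{(\hat\theta_a-\theta)^2\mid\delta_i=1\}=O(\tau^2)$ uniformly in $i$ and $y$. For $a>0$, this follows from \eqref{sand2}, \eqref{bias} and independence, because setting $\delta_i=1$ changes $T^\tau(v)$ by at most $\tau$. For $a=0$, the error is at most $N=\tau$. The contribution of $\mathcal F$ is therefore at most
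\[
O(\tau^2)\sum_{i:d_i>\tau}\pi_i=O(N\tau^{1-\gamma}).
\]

\medskip\noindent\textbf{Lower bound for $a<\gamma$.}
Let $y$ be the indicator of $S=\{i:\tau\le d_i\le2\tau\}$. Then $\theta=|S|\asymp N\tau^{-\gamma}=o(\tau)$ and $\P(A\cap S\ne\emptyset)\asymp N\tau^{-1-\gamma}$. It suffices to find an event $\mathcal G$, determined by $A\setminus S$ and of probability at least $1/2$, such that $\hat\theta_a$ is at least a constant multiple of $\tau$ on $\mathcal G\cap\{A\cap S\ne\emptyset\}$. By independence, the risk is then at least a constant multiple of $N\tau^{1-\gamma}$.

For $a=0$, take $\mathcal G=\{\sum_{i\in A\setminus S}d_i\le2N\}$, which has probability at least $1/2$ by Markov's inequality. If also $A\cap S\ne\emptyset$, then $\hat\theta_0\ge N/3=\tau/3$.

For $a>0$, the sum $\sum_{i\in A\setminus S}w_i^\tau$ has variance $o(\tau^2)$. By \eqref{bias}, its mean is at most $N-2c_1\tau$ for some $c_1>0$. Let $\mathcal G$ be the event that it is at most $N-c_1\tau$; its probability tends to one. If $\hat\lambda\le\tau^{-a}$, every sampled unit of $S$ has weight at least $2^{-1/a}\tau$. If $\hat\lambda>\tau^{-a}$, then $\hat\omega_i\le w_i^\tau$ for all $i\in A$, so on $\mathcal G$ the sampled units of $S$ carry total weight at least $c_1\tau$. This proves part (ii).

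\medskip\noindent\textbf{The final assertion.}
For $a\ge1$, integrate the tail in part (i) as in the proof of Corollary~\ref{main}, and apply Theorem~\ref{lower}. For $a<1$, choose $\gamma\in(a,1)$. The exponent in part (ii) then exceeds $2/(1+\gamma)$, the exponent attained by $\ce$. \qed

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{aronow}
Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

\bibitem[Basu(1971)]{basu}
Basu, D. (1971). An essay on the logical foundations of survey sampling, part one. In \emph{Foundations of Statistical Inference}, 203--242. Holt, Rinehart and Winston.

\bibitem[Beaumont(2008)]{beaumont}
Beaumont, J.-F. (2008). A new approach to weighting and inference in sample surveys. \emph{Biometrika}, 95, 539--553.

\bibitem[Br\"and\'en and Jonasson(2012)]{bj}
Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scandinavian Journal of Statistics}, 39, 830--838.

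\bibitem[Chen et al.(2017)]{chen}
Chen, Q., Elliott, M. R., Haziza, D., Yang, Y., Ghosh, M., Little, R. J. A., Sedransk, J. and Thompson, M. (2017). Approaches to improving survey-weighted estimates. \emph{Statistical Science}, 32, 227--248.

\bibitem[Deville and S\"arndal(1992)]{ds}
Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87, 376--382.

\bibitem[Devroye et al.(2016)]{dllo}
Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2695--2725.

\bibitem[Hochbaum and Shanthikumar(1990)]{hs}
Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. \emph{Journal of the ACM}, 37, 843--862.

\bibitem[Joag-Dev and Proschan(1983)]{jp}
Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 286--295.

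\bibitem[Karampatziakis et al.(2020)]{klm}
Karampatziakis, N., Langford, J. and Mineiro, P. (2020). Empirical likelihood for contextual bandits. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Kwon et al.(2024)]{kkq}
Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

\bibitem[Liu and Fan(2023)]{liufan}
Liu, Y. and Fan, Y. (2023). Biased-sample empirical likelihood weighting for missing data problems: an alternative to inverse probability weighting. \emph{Journal of the Royal Statistical Society, Series B}, 85, 67--83.

\bibitem[Ma et al.(2022)]{mzjw}
Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Transactions on Information Theory}, 68, 5314--5339.

\bibitem[Ma and Wang(2020)]{mawang}
Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association}, 115, 1851--1860.

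\bibitem[Metelli et al.(2021)]{metelli}
Metelli, A. M., Russo, A. and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. \emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Neu(2015)]{neu}
Neu, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 28.

\bibitem[Potter(1990)]{potter}
Potter, F. J. (1990). A study of procedures to identify and trim extreme sampling weights. \emph{Proceedings of the Section on Survey Research Methods, American Statistical Association}, 225--230.

\bibitem[Rockafellar(1969)]{rock}
Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.

\bibitem[Tan(2013)]{tan}
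Tan, Z. (2013). Simple design-efficient calibration estimators for rejective and high-entropy sampling. \emph{Biometrika}, 100, 399--415.

\end{thebibliography}

\end{document}
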